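\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\p}{\mathrm{p}}
\newcommand{\q}{\mathrm{q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\,\vert\,}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\Vert\,#2\right)}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Likelihood-Ratio Proof of Convergence\\ for Simulation-Based Empirical Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulation-based empirical Bayes learns a prior by repeatedly averaging posteriors. Shen, Cai, Zhang, and Blei prove that its oracle version converges geometrically under strong prior identifiability. This paper gives a more elementary proof of their theorem. By the definition of the update, a certain product of two likelihood ratios has mean one. Both bounds of the theorem then follow from $\log s\le s-1$. The proof keeps the original constants, covers the local form of the hypothesis, and does not require the simulator to have a density. It shortens a classical argument, and the one-step inequality it passes through is known.
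\end{abstract}

\section{Introduction}

This paper concerns how fast a prior can be learned by averaging posteriors. As an example, suppose that an instrument reports a unit's latent value $z$ with probability $\lambda$ and otherwise reports a blank. Guess a prior $\p_t(z)$, compute every unit's posterior, and average over the population. The reported units contribute the true prior $\p^\star(z)$, and the blank units return the guess. The new prior is $\lambda\p^\star+(1-\lambda)\p_t$, so the error shrinks by the factor $1-\lambda$.

The main theorem of \citet{Shen} gives this rate, in Kullback--Leibler (KL) divergence, for every simulator that retains at least a fraction $\lambda$ of the divergence between priors. It is their guarantee for the oracle version of \textit{simulation-based empirical Bayes} (SBEB).

The proof given here rests on two observations. The first is that, under the current model $\p_t(z)\p(x\g z)$, the product
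\begin{align*}
  \frac{\p^\star(z)}{\p_{t+1}(z)}\cdot\frac{\p^\star(x)}{\p_t(x)}
\end{align*}
has mean one. Weighting by the second factor changes the law of $z$ to $\p_{t+1}$, and the first factor has mean one under $\p_{t+1}$.

The second is Gibbs' inequality. Among nonnegative variables with mean one under the current model, the likelihood ratio $\p^\star(z)/\p_t(z)$ has the largest expected logarithm under the true model. The expected logarithm of the product is the new prior error plus the current marginal error. So their sum is at most the current prior error, and the theorem follows.

The shortest earlier proof I know writes the ratio of consecutive priors as an integral over the simulator, applies Jensen's inequality to that integral for each $z$, and integrates again. It cites the data processing inequality for the bound on marginals. The proof here has no inner integral to estimate. It obtains both bounds from one scalar inequality and quotes no property of the KL divergence. That is the sense in which it is simpler. The gain is modest, because the earlier proof is already short.

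After setting up the update, I state the theorem and compare the proof with earlier ones. I then use examples to examine the rate and the hypothesis. The proof does not depend on the examples.

\section{The oracle update}

The setup has two steps. The first defines the update, and the second reads it as a change of measure.

\subsection{Posterior averaging}

The latent variable $z$ and the observation $x$ take values in arbitrary measurable spaces. The simulator $\p(x\g z)$ is a Markov kernel. Symbols such as $\p_t(z)$ denote probability laws, which need not have densities.

As in \citet{Shen}, the population law $\p^\star(x)$ is the marginal induced by a \textit{population prior} $\p^\star(z)$. Write $\E_\star$ for expectation under $\p^\star(z)\p(x\g z)$. Write $\E_t$ for expectation under $\p_t(z)\p(x\g z)$, and $\p_t(x)$ for its marginal. The prior error and the marginal error are
\begin{align*}
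  D_t=\KL{\p^\star(z)}{\p_t(z)},\qquad M_t=\KL{\p^\star(x)}{\p_t(x)}.
\end{align*}
Starting from $\p_0(z)$, the \textit{oracle update} sets $\p_{t+1}(z)=\E_\star[\p_t(z\g x)]$. That is, for every measurable $f\ge0$,
\begin{align}\label{eq:update}
  \E_{t+1}[f(z)]=\E_\star\bigl[\,\E_t[f(z)\g x]\,\bigr].
\end{align}

\subsection{Likelihood ratios}

Let $u_t$ and $v_t$ be the Radon--Nikodym derivatives
\begin{align*}
  u_t(z)=\frac{\p^\star(z)}{\p_t(z)},\qquad v_t(x)=\frac{\p^\star(x)}{\p_t(x)},
\end{align*}
so that $D_t=\E_\star[\log u_t]$ and $M_t=\E_\star[\log v_t]$.

Suppose $D_t<\infty$. Then $u_t$ exists. The two joint laws share a simulator, so $u_t$ is also their likelihood ratio, and hence $v_t$ exists too. Changing measure in \eqref{eq:update} and using the tower property gives
\begin{align}\label{eq:weight}
  \E_{t+1}[f(z)]=\E_t[f(z)\,v_t(x)].
\end{align}
In particular, $\p_{t+1}$ is a well-defined probability law.

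\section{Convergence of the oracle update}

This section states one inequality, the identifiability condition, and the theorem. Appendix~\ref{app:proofs} contains the proofs.

The inequality is standard, and its proof takes one line.

\begin{proposition}[Gibbs' inequality]\label{prop:gibbs}
Suppose $D_t<\infty$. If $w(z,x)\ge0$ and $\E_t[w]=1$, then $\E_\star[\log w]\le D_t$.
\end{proposition}

The condition limits how much divergence the simulator can lose.

\begin{definition}[Strong prior identifiability; \citealp{Shen}]\label{def:id}
The simulator is $\lambda$-strongly prior-identifiable if all priors $\p_a(z)$ and $\p_b(z)$, with induced marginals $\p_a(x)$ and $\p_b(x)$, satisfy
\begin{align}\label{eq:id}
  \lambda\,\KL{\p_a(z)}{\p_b(z)}\le\KL{\p_a(x)}{\p_b(x)}.
\end{align}
The local form, with radius $R>0$, requires \eqref{eq:id} only when $\KL{\p_a(z)}{\p_b(z)}\le R$.
\end{definition}

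The theorem comes from taking $w=v_t$ and $w=u_{t+1}v_t$ in Proposition~\ref{prop:gibbs}.

\begin{theorem}[\citealp{Shen}, Theorem 1]\label{thm:main}
Let $\lambda\in(0,1]$ and $D_0<\infty$. If the simulator is $\lambda$-strongly prior-identifiable, then for every $t\ge0$,
\begin{align*}
  \KL{\p^\star(x)}{\p_t(x)}\;\le\;\KL{\p^\star(z)}{\p_t(z)}\;\le\;(1-\lambda)^t\,\KL{\p^\star(z)}{\p_0(z)}.
\end{align*}
The same holds under the local form with radius $R\ge D_0$, or if \eqref{eq:id} is assumed only for the pairs $(\p^\star,\p_t)$.
\end{theorem}

\section{Related work}

\paragraph{Geometric convergence.}
Theorem~\ref{thm:main} is due to \citet{Shen}. They note the local form, and their proof also uses \eqref{eq:id} only along the iterates. Earlier, \citet[Assumption 1 and Proposition 3]{Hosseintabar} obtained linear convergence of the same iteration under a local condition of this type. \citet{Modi} use a restricted KL condition number to prove contraction of a related transport scheme.

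\paragraph{The descent inequality.}
The oracle update is the population form of the EM algorithm for a mixing distribution \citep{Laird}. The inequality $D_{t+1}+M_t\le D_t$ is classical. It belongs to the theory of alternating minimization of \citet{Csiszar}, which \citet{Vardi} applied to tomography. The proof by Jensen's inequality used by \citet{Shen} also appears in \citet[Section 3]{Chae}, who credit a similar argument to \citet{Shyamalkumar}. \citet[eq.~17]{Li} give it as a refinement of data processing.

Other routes need more tools. One uses the chain rule to write $D_t-M_t$ as an average divergence between posteriors, and then uses joint convexity. Another treats the update as mirror descent \citep{Aubin}.

The closest calculation I remember is in the finite-dimensional EM convergence proof presented by \citet[Chapter 5]{Natterer}; I have not rechecked that text. As I recall it, the proof builds two families of reweighted likelihoods and expands a weighted sum of divergences between them. For consistent data, that sum is $D_t-M_t-D_{t+1}$. The mean-one product reaches the same nonnegative quantity without building those families.

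\paragraph{Log-optimality of likelihood ratios.}
Proposition~\ref{prop:gibbs} is the easy half of the variational formula of \citet{Donsker}. It is also the principle that the likelihood ratio is the best bet against a null hypothesis \citep{Kelly,Shafer}. The choice $w=v_t$ is the usual variational proof of data processing. This paper's contribution to the proof is the choice $w=u_{t+1}v_t$, whose mean can be read directly from \eqref{eq:weight}. I have not seen the argument in this form elsewhere.

\section{Example studies}

I consider two kinds of simulator. The first shows that the prior rate cannot be improved and that Gibbs' inequality is contained in the theorem. The second shows why the theorem is stated for general kernels and along the iterates.

\subsection{Erasure}

Return to the instrument of the introduction. It is the erasure channel, a standard benchmark for data processing inequalities \citep{Polyanskiy}. A blank has the same probability under every prior, so \eqref{eq:id} holds with equality. The iterates satisfy $\p_t-\p^\star=(1-\lambda)^t(\p_0-\p^\star)$.

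Take $z\in\{0,1\}$, with $\p^\star(z=1)=0$ and $\p_0(z=1)=\varepsilon$. Then
\begin{align*}
  \frac{D_t}{D_0}=\frac{\log\bigl(1-(1-\lambda)^t\varepsilon\bigr)}{\log(1-\varepsilon)}\longrightarrow(1-\lambda)^t
  \qquad\text{as }\varepsilon\to0.
\end{align*}
So the bound on $D_t$ is sharp for every $\lambda$ and $t$.

Next take any latent space, $\lambda=1/2$, and $t=0$. The marginal bound reads $D_0/2\le D_0$. Thus Theorem~\ref{thm:main} implies that KL divergence is nonnegative. Proposition~\ref{prop:gibbs} is this same fact, applied to the true joint law and the current joint law weighted by $w$. The one inequality that drives the proof is therefore also a consequence of the theorem.

\subsection{Simulators with densities}

When $z$ is continuous, the erasure simulator has no likelihood density. The next result shows that this is forced by Definition~\ref{def:id}. It is a form of the familiar ill-posedness of deconvolution, which \citet{Modi} also discuss. \citet{Belzig} prove a related impossibility result for quantum channels.

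\begin{proposition}[Failure of uniform identifiability]\label{prop:fail}
Let $\p^\star(z)$ have a Lebesgue density on $\mathbb{R}^d$. Let the simulator have a jointly measurable density with respect to a $\sigma$-finite measure. Then for all $\lambda>0$ and $R>0$, some prior $\q(z)$ satisfies $\KL{\p^\star(z)}{\q(z)}\le R$ and
\begin{align*}
  \KL{\p^\star(x)}{\q(x)}<\lambda\,\KL{\p^\star(z)}{\q(z)}.
\end{align*}
\end{proposition}

For such models, both the global and the local condition fail. The condition along the iterates can still hold. Let $x\g z\sim\mathcal{N}(z,\sigma^2)$, $\p^\star(z)=\mathcal{N}(0,1)$, and $\lambda=1/(1+\sigma^2)$. If $\p_t(z)=\mathcal{N}(m_t,1)$, the posterior is $\mathcal{N}((1-\lambda)m_t+\lambda x,\,1-\lambda)$. Averaging over $x\sim\mathcal{N}(0,1/\lambda)$ gives $\p_{t+1}(z)=\mathcal{N}((1-\lambda)m_t,1)$. At every step, $M_t=\lambda m_t^2/2=\lambda D_t$.

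\section{Discussion}

Geometric convergence of oracle SBEB follows from a normalization. Posterior averaging is a reweighting by $v_t$, so $u_{t+1}v_t$ has mean one, and its logarithm separates into the two errors in the theorem.

The simplification leaves the limits of the theorem in place. The posteriors and the population expectation must be exact. For continuous models with likelihood densities, identifiability has to be checked on a restricted class of priors that contains the iterates. Nothing here controls the errors from a finite dataset or a fitted inference network.

\appendix
\section{Proofs}\label{app:proofs}

\subsection*{Proof of Proposition~\ref{prop:gibbs}}

Under the true model, $u_t>0$ almost surely. By $\log s\le s-1$,
\begin{align*}
  \E_\star[\log w]-D_t=\E_\star[\log(w/u_t)]\le\E_\star[w/u_t]-1=\E_t[w\,\mathbf{1}\{u_t>0\}]-1\le0. \tag*{$\square$}
\end{align*}

\subsection*{Proof of Theorem~\ref{thm:main}}

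Suppose $D_t<\infty$, as holds for $t=0$. Taking $f=1$ and $f=u_{t+1}$ in \eqref{eq:weight} gives $\E_t[v_t]=\E_t[u_{t+1}v_t]=1$. By Proposition~\ref{prop:gibbs},
\begin{align*}
  M_t\le D_t\qquad\text{and}\qquad D_{t+1}+M_t\le D_t.
\end{align*}
By \eqref{eq:id} for the pair $(\p^\star,\p_t)$, we have $M_t\ge\lambda D_t$. So $D_{t+1}\le(1-\lambda)D_t<\infty$, and induction gives both bounds. In the local form, $D_t\le R$ implies $D_{t+1}\le R$, so \eqref{eq:id} remains available at every step.

Two routine facts were used. First, $u_{t+1}$ exists. If $\p_{t+1}(A)=0$, then \eqref{eq:weight} gives $\mathbf{1}_A(z)v_t(x)=0$ almost surely under the current model, and hence under the true one. There $v_t>0$ almost surely, so $\p^\star(A)=0$. Second, $\E_\star[\log(u_{t+1}v_t)]=D_{t+1}+M_t$. Both logarithms have integrable negative parts under the true model, because $s\log s$ is bounded below. \hfill$\square$

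\subsection*{Proof of Proposition~\ref{prop:fail}}

The idea is to perturb $\p^\star(z)$ by an oscillation too fast for the simulator to transmit. Let $F$ be the distribution function of the first coordinate $z_1$ under $\p^\star$. Then $U=F(z_1)$ is uniform on $[0,1]$. For $\varepsilon\in(0,1)$ and integers $n\ge1$, define the priors
\begin{align*}
  \q_n(z)=\bigl(1+\varepsilon\cos(2\pi nU)\bigr)\,\p^\star(z).
\end{align*}
By periodicity and the symmetry $s\mapsto s+1/2$,
\begin{align*}
  \KL{\p^\star(z)}{\q_n(z)}
  =-\int_0^1\log\bigl(1+\varepsilon\cos2\pi s\bigr)\,\mathrm{d}s
  =-\frac12\int_0^1\log\bigl(1-\varepsilon^2\cos^22\pi s\bigr)\,\mathrm{d}s.
\end{align*}
This number is positive and does not depend on $n$. Fix $\varepsilon$ small enough that it is at most $R$.

The marginals satisfy
\begin{align*}
  \frac{\q_n(x)}{\p^\star(x)}=1+\varepsilon\,\E_\star[\cos(2\pi nU)\g x]\in[1-\varepsilon,\,1+\varepsilon].
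\end{align*}
For $\p^\star$-almost every $x$, Bayes' rule makes the posterior absolutely continuous with respect to $\p^\star(z)$. So $U$ has a Lebesgue density given $x$, and the Riemann--Lebesgue lemma shows that the ratio tends to one. By bounded convergence, $\KL{\p^\star(x)}{\q_n(x)}\to0$. Take $\q=\q_n$ for large $n$. \hfill$\square$

\end{document}
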